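\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,mathtools,enumerate}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Herm}{Herm}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\HH}{\mathcal{H}}
\begin{document}
\title[Consistent unitarily invariant divergences]{Consistent unitarily invariant divergences for positive definite matrices of different sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A family of divergences on positive definite matrices can be extended to matrices of different sizes by either of two point-set distances. It is called consistent if the two always agree. Liu and Ye proved consistency for five congruence invariant types of divergences. This paper determines the extensions of all consistent families that are unitarily invariant, upper semicontinuous and tame, where tameness is a growth condition. Smoothness, convexity and congruence invariance are not assumed. Within this class we prove the following. \emph{(1)} The extensions are exactly the functions obtained by minimizing a cost with bounded sublevel sets over affine transformations of Gram factors. \emph{(2)} The extension of a scale invariant family is a function of generalized eigenvalues. \emph{(3)} If the family consists of continuous metrics that are homogeneous of degree at least $1/2$, then the degree is $1/2$ and the extension is that of the Procrustes distance of a unitarily invariant norm. Every such norm occurs. \emph{(4)} The scalar $\alpha$-divergence belongs to a consistent family if and only if $\alpha\le 1/2$.
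\end{abstract}
\maketitle

\section{Introduction}
Positive definite (PD) matrices describe covariances in statistics, kernels in machine learning and states in quantum mechanics. Two such matrices need not have the same size, for instance when two experiments record different numbers of variables. The usual distances and divergences must then be extended before they can be used.

Lim, Sepulchre and Ye \cite{LSY} proposed an extension based on the containment of ellipsoids, following a similar construction for subspaces \cite{YL}. Suppose that a divergence $\delta_n$ on $n\times n$ PD matrices is given for each $n$. Let $C$ and $D$ be PD matrices of sizes $r\le s$, and let $D_{11}$ be the leading $r\times r$ block of $D$. One may move either matrix until the ellipsoid of the first lies in that of the second. This gives two numbers:
\begin{equation}\label{eq:two}
\delta_r(C,\Omega_-(D))=\inf_{X\succeq D_{11}}\delta_r(C,X),\qquad
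\delta_s(\Omega_+(C),D)=\inf_{Y\succ0,\ Y_{11}\preceq C}\delta_s(Y,D).
\end{equation}
The family $\delta=(\delta_n)$ is \emph{consistent} if they agree for all $r\le s$ and all $C,D$. We then write $\delta^+(C,D)$ for the common value and call $\delta^+$ the \emph{extension} of $\delta$.

The consistency of the geodesic distance $\lVert\log(X^{-1/2}YX^{-1/2})\rVert_F$ is the main result of \cite{LSY}. Liu and Ye \cite[Theorem~6.5]{LY} prove it for five types of divergences and their symmetrizations: the $\alpha\beta$ log-det divergence, the generalized Stein, Burg and Itakura--Saito divergences, and the geodesic distance. In each case $\delta^+(C,D)$ is an explicit function of the eigenvalues of $C^{-1}D_{11}$, and it serves as the fiber part of their similarity measurement for positive semidefinite matrices. All these proofs rest on congruence invariance.

Optimal transport supplies an example of another kind. The two Wasserstein projections in the convex order have equal cost \cite{ACJ}, and for Gaussian measures the quadratic projections can be taken Gaussian \cite{AJ}. Hence the numbers in \eqref{eq:two} agree for the Bures--Wasserstein distance on real matrices when $r=s$. Cai and Lim \cite{CL} prove an analogous identity for probability measures of different dimensions, with projections and embeddings in place of containment. These works verify an identity for particular divergences. We ask the opposite question: \emph{which extensions can a consistent family have?}

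We answer it for \emph{admissible} families, namely those that are unitarily invariant, upper semicontinuous and tame (cf. Definition~\ref{def:adm}). Tameness is a growth condition. It holds for the five types above, and it is automatic for a symmetric, unitarily invariant, consistent family with $\delta_1(x,1)\to\infty$ as $x\to\infty$ (cf. Lemma~\ref{lem:tame}). Our main result (cf. Theorem~\ref{thm:main}) is that the extensions of consistent admissible families are exactly the functions
\begin{equation}\label{eq:intro}
\delta^+(C,D)=\inf\left\lbrace c(W,G):\ U^*U=I_r,\ B^*B\succeq D_{11},\ (WU+GB)^*(WU+GB)\prec C\right\rbrace.
\end{equation}
Here $W,G$ are bounded operators on $\ell^2$, the matrices $U,B$ have $r$ columns in $\ell^2$, and $c$ is an arbitrary $[0,\infty]$-valued function with bounded sublevel sets. Thus a consistent admissible family always charges for an affine transformation of a Gram factor, at a price that depends on the transformation alone. The formulae of \cite[Theorem~6.5]{LY} correspond to $W=0$ and a separable cost (cf. Example~\ref{ex:LY}).

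The representation leads to explicit answers in three situations:
\begin{enumerate}[(a)]
\item If a consistent admissible family is scale invariant, then $\delta^+(C,D)$ is a function of the eigenvalues of $C^{-1}D_{11}$. This is a converse to the theorem of Liu and Ye (cf. Section~\ref{sec:scale}).
\item If a consistent, unitarily invariant family of continuous metrics is homogeneous of degree $k\ge1/2$, then $k=1/2$ and
\[
\delta^+(C,D)=\min_{\lVert\Gamma\rVert\le1}\nu\bigl(D_{11}^{1/2}-\Gamma C^{1/2}\bigr)
\]
for a unitarily invariant norm $\nu$. Every such norm occurs (cf. Section~\ref{sec:proc}).
\item We characterize the restrictions of \eqref{eq:intro} to scalars. In particular, there is a consistent admissible family whose member $\delta_1$ is the scalar $\alpha$-divergence if and only if $\alpha\le1/2$. No admissible matrix version of the relative entropy $x\log(x/y)-x+y$, or of the Jensen--Shannon divergence, is consistent (cf. Section~\ref{sec:scalar}).
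\end{enumerate}

The necessity statements use consistency in all sizes. The representation describes the extension $\delta^+$, which does not determine the functions $\delta_n$ (cf. Remark~\ref{rem:diag}). It fails without tameness (cf. Remark~\ref{rem:wild}).

\section{Preliminaries and notations}
\subsection{Matrices and operators}
The field $\Bbbk$ is $\mathbb R$ or $\mathbb C$, and over $\mathbb R$ the word ``unitary'' means orthogonal. We write $\Herm_n^{++}$ for the cone of $n\times n$ PD matrices, and $X\preceq Y$ (resp. $X\prec Y$) if $Y-X$ is positive semidefinite (resp. definite). The vector $\lambda(\cdot)$ lists eigenvalues in decreasing order. For $r\le s$, let $J:\Bbbk^r\to\Bbbk^s$ be the standard inclusion, so that $D_{11}=J^*DJ$. The sets in \eqref{eq:two} are
\[
\Omega_-(D)\coloneqq\{X\in\Herm_r^{++}:X\succeq D_{11}\},\qquad
\Omega_+(C)\coloneqq\{Y\in\Herm_s^{++}:Y_{11}\preceq C\}.
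\]

Let $\HH\coloneqq\ell^2(\Bbbk)$. We identify $\Bbbk^n$ with the span of its first $n$ coordinates. For a linear map $A$ between Hilbert spaces, $\lVert A\rVert$ is the operator norm and $|A|^2\coloneqq A^*A$. We call $A$ an \emph{isometry} if $|A|^2=I$, and a \emph{contraction} if $\lVert A\rVert\le1$. We put $x_+\coloneqq\max\{x,0\}$ and $\inf\varnothing\coloneqq\infty$. The following fact is standard.

\begin{lemma}\label{lem:gram}
Let $\HH'$ be an infinite dimensional Hilbert space. If $A:\Bbbk^n\to\Bbbk^m$ and $B:\Bbbk^n\to\HH'$ satisfy $|A|^2=|B|^2$, then $B=VA$ for some isometry $V:\Bbbk^m\to\HH'$.
\end{lemma}
\begin{proof}
The map $Av\mapsto Bv$ is a well-defined isometry on the range of $A$. It extends to $\Bbbk^m$ because $\HH'$ is infinite dimensional.
\end{proof}

\subsection{Admissible divergences}
By a \emph{divergence} we mean any sequence $\delta=(\delta_n)_{n\ge1}$ of functions $\delta_n:\Herm_n^{++}\times\Herm_n^{++}\to[0,\infty]$. We do not require $\delta_n$ to vanish exactly on the diagonal; Remark~\ref{rem:diag} returns to this point.

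\begin{definition}\label{def:adm}
A divergence $\delta$ is \emph{admissible} if the following conditions hold.
\begin{enumerate}[(i)]
\item It is \emph{unitarily invariant}: $\delta_n(Q^*XQ,Q^*YQ)=\delta_n(X,Y)$ for every unitary $Q$.
\item Each $\delta_n$ is upper semicontinuous.
\item It is \emph{tame}: for each $a\in(0,\infty)$ there is $M(a)\in[0,\infty)$, independent of $n$, such that
\[
\delta_n(X,Y)<a,\quad |v|=1,\quad v^*Yv\le1\quad\Longrightarrow\quad v^*Xv\le M(a).
\]
\end{enumerate}
We take $M(a)$ to be the least such constant, so that it is nondecreasing in $a$.
\end{definition}

Each divergence in \cite[Theorem~6.5]{LY} is a positive power of
\begin{equation}\label{eq:sep}
\sum_{i=1}^n g\bigl(\lambda_i(X^{-1}Y)\bigr).
\end{equation}
Here $g:(0,\infty)\to[0,\infty]$ is given the value $\infty$ wherever its defining expression has no meaning. It is continuous, vanishes at $1$, is monotone on each side of $1$, and tends to $\infty$ at $0$. A bound on \eqref{eq:sep} therefore bounds $X$ by a multiple of $Y$, and all these divergences are admissible.

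\begin{lemma}\label{lem:basic}
Let $\delta$ be consistent and unitarily invariant.
\begin{enumerate}[(a)]
\item We have $\delta^+(C,D)=\delta^+(C,D_{11})$. This number is nonincreasing in $C$ and nondecreasing in $D$.
\item If $\delta_r$ is upper semicontinuous, then so is $\delta^+$ on $\Herm_r^{++}\times\Herm_r^{++}$.
\item For $C\in\Herm_r^{++}$, $D\in\Herm_s^{++}$ and any isometry $V:\Bbbk^r\to\Bbbk^s$,
\begin{equation}\label{eq:iso}
\delta^+(C,V^*DV)=\inf\{\delta_s(Y,D):Y\in\Herm_s^{++},\ V^*YV\preceq C\}.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
The set $\Omega_-(D)$ depends only on $D_{11}$ and shrinks as $D$ grows, while $\Omega_+(C)$ grows with $C$. This proves (a). Part (b) follows from $\delta^+(C,D)=\inf_{\Delta\succeq0}\delta_r(C,D+\Delta)$. For (c), choose a unitary $Q$ with $QJ=V$ and apply consistency to $(C,Q^*DQ)$.
\end{proof}

\begin{lemma}\label{lem:tame}
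Let $\delta$ be symmetric, unitarily invariant and consistent. If $\delta_1(x,1)\to\infty$ as $x\to\infty$, then $\delta$ is tame.
\end{lemma}
\begin{proof}
Let $v$ be a unit vector with $v^*Yv\le1$. By \eqref{eq:iso} with $V=v$,
\[
\inf_{x\ge v^*Xv}\delta_1(1,x)=\delta^+(1,v^*Xv)\le\delta_n(Y,X)=\delta_n(X,Y).
\]
Hence a bound on $\delta_n(X,Y)$ gives a bound on $v^*Xv$ that is independent of $n$.
\end{proof}

\subsection{Models and costs}
\begin{definition}\label{def:model}
A \emph{model} is a pair $T=(W,G)$ of bounded operators on $\HH$. We identify it with the operator $\HH\oplus\HH\to\HH$, $(e,y)\mapsto We+Gy$. The model \emph{covers} a pair $(C,D)\in\Herm_n^{++}\times\Herm_n^{++}$ if there are linear maps $U,B:\Bbbk^n\to\HH$ such that
\[
|U|^2=I_n,\qquad |B|^2\succeq D,\qquad |WU+GB|^2\prec C.
\]
We call $(U,B)$ a \emph{witness}. A \emph{cost} is a function $c$ from the set of models to $[0,\infty]$ such that $\{T:c(T)<a\}$ is bounded in norm for every $a<\infty$. For a cost $c$ we define
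\[
\Phi_c(C,D)\coloneqq\inf\{c(T):T\text{ covers }(C,D)\}.
\]
\end{definition}

For any isometry $U$ and any $B$ we have
\begin{equation}\label{eq:bound}
|WU+GB|^2\preceq\lVert T\rVert^2(I+|B|^2).
\end{equation}

\begin{lemma}\label{lem:open}
If $T$ covers $(C,D)$, then there is a witness $(U,B)$ such that $|B|^2\succ D$ and both $U$ and $B$ take values in some $\Bbbk^m$. In particular, the pairs of a given size covered by $T$ form an open set.
\end{lemma}
\begin{proof}
Start with any witness and multiply $B$ by a number slightly larger than $1$. Both inequalities are now strict. Let $P_m$ be the orthogonal projection onto $\Bbbk^m$. For large $m$, they persist when we replace $B$ by $P_mB$ and $U$ by the isometry $P_mU(U^*P_mU)^{-1/2}$.
\end{proof}

\begin{example}\label{ex:LY}
Let $G=\diag(\mu_1^{-1/2},\mu_2^{-1/2},\dots)$, where $\mu_1\ge\mu_2\ge\cdots$ and $\mu_i=1$ for large $i$. Then $(0,G)$ covers $(C,D)$ if and only if $\lambda_i\coloneqq\lambda_i(C^{-1}D)<\mu_i$ for $1\le i\le n$. Necessity follows from the Courant--Fischer theorem. For sufficiency, choose $B$ with $D=B^*B$ and $C=B^*\diag(\lambda_1^{-1},\dots,\lambda_n^{-1})B$. With $g$ as in \eqref{eq:sep}, give this model the cost $\sum_ig(\mu_i)$, and give all other models the cost $\infty$. Then
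\[
\Phi_c(C,D)=\sum_{i=1}^ng(\max\{1,\lambda_i\}),
\]
which is the formula obtained in the proof of \cite[Theorem~6.5]{LY}.
\end{example}

\section{Representation of consistent divergences}\label{sec:rep}
In this section we prove \eqref{eq:intro}. We first build a consistent divergence from a cost, and then recover a cost from a consistent divergence.

\subsection{From costs to divergences}
\begin{proposition}\label{prop:suff}
Let $c$ be a cost and let $\kappa(T)\coloneqq1+\lVert T\rVert^2$. Then
\[
\delta^c_n(X,Y)\coloneqq\inf\{c(T):T\text{ covers }(X,Y),\ X\prec\kappa(T)(I_n+Y)\}
\]
defines a consistent admissible divergence. Its extension at $(C,D)$ is $\Phi_c(C,D_{11})$.
\end{proposition}
\begin{proof}
For fixed $T$, the two conditions on $(X,Y)$ are unitarily invariant, and they are open by Lemma~\ref{lem:open}. Thus $\delta^c$ is unitarily invariant and upper semicontinuous. It is tame because $\kappa$ is bounded on $\{c<a\}$.

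Let $C\in\Herm_r^{++}$ and $D\in\Herm_s^{++}$ with $r\le s$. If $T$ covers $(C,X)$ for some $X\in\Omega_-(D)$, then it covers $(C,D_{11})$ with the same witness. If $T$ covers $(Y,D)$ for some $Y\in\Omega_+(C)$ with witness $(U,B)$, then it covers $(C,D_{11})$ with witness $(UJ,BJ)$. Hence both numbers in \eqref{eq:two} are at least $\Phi_c(C,D_{11})$.

Conversely, let $T=(W,G)$ cover $(C,D_{11})$ with witness $(U,B)$, and put $A\coloneqq WU+GB$. We show that both numbers in \eqref{eq:two} are at most $c(T)$.

For the first, put $\Delta\coloneqq C-|A|^2\succ0$ and $\kappa'\coloneqq\frac12+\lVert T\rVert^2$. Choose an isometry $V:\Bbbk^r\to\HH$ whose range is orthogonal to the ranges of $B$ and $G^*A$. Let
\[
B'\coloneqq B+V(\Delta/\kappa')^{1/2},\qquad X\coloneqq|B'|^2=|B|^2+\Delta/\kappa'\in\Omega_-(D).
\]
Since $A^*GV=0$, we have $|WU+GB'|^2\preceq|A|^2+\lVert G\rVert^2\Delta/\kappa'\prec C$. Thus $T$ covers $(C,X)$. By \eqref{eq:bound},
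\[
C=|A|^2+\Delta\preceq\kappa'(I+|B|^2)+\Delta=\kappa'(I+X)\prec\kappa(T)(I+X).
\]
Therefore $\delta_r^c(C,X)\le c(T)$.

For the second, apply Lemma~\ref{lem:gram} to $B$ and the $2r\times r$ matrix with blocks $D_{11}^{1/2}$ and $(|B|^2-D_{11})^{1/2}$. It gives $B=B_1+B_2$, where $|B_1|^2=D_{11}$ and the range of $B_1$ is orthogonal to the range $\mathcal N$ of $B_2$. Applying the lemma to $J$ and $U$, and then to $D^{1/2}J$ and $B_1$, we obtain maps
\[
\widetilde U:\Bbbk^s\to\HH,\quad\widetilde B_1:\Bbbk^s\to\mathcal N^\perp,\qquad
|\widetilde U|^2=I_s,\quad\widetilde UJ=U,\quad|\widetilde B_1|^2=D,\quad\widetilde B_1J=B_1.
\]
We now take a Schur complement with respect to $\mathcal N$, as in the theory of shorted operators \cite{AT}. Let $\Pi$ be the orthogonal projection onto $(G\mathcal N)^\perp$, and put $\widetilde A\coloneqq\Pi(W\widetilde U+G\widetilde B_1)$. Since $\mathcal N$ is finite dimensional, the range of $I-\Pi$ is $G\mathcal N$. So there is a linear map $\widetilde B_2:\Bbbk^s\to\mathcal N$ with
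\[
\widetilde A=W\widetilde U+G(\widetilde B_1+\widetilde B_2),\qquad
|\widetilde B_1+\widetilde B_2|^2=D+|\widetilde B_2|^2\succeq D.
\]
Thus $T$ covers $(Y,D)$ for $Y\coloneqq|\widetilde A|^2+\eta I_s$ and any $\eta\in(0,1)$. By \eqref{eq:bound}, applied to $(\widetilde U,\widetilde B_1)$, we have $Y\prec\kappa(T)(I+D)$. Finally $\widetilde AJ=\Pi A$, so $Y_{11}\preceq|A|^2+\eta I_r\preceq C$ for small $\eta$. Then $Y\in\Omega_+(C)$ and $\delta^c_s(Y,D)\le c(T)$.
\end{proof}

\subsection{From divergences to costs}
For an integer $N\ge2$ we consider two matrices acting on $\Bbbk^N\oplus\Bbbk^N\subseteq\HH\oplus\HH$:
\[
D_N\coloneqq\begin{bmatrix}N^{-1}I_N&0\\0&NI_N\end{bmatrix},\qquad
L_N\coloneqq\begin{bmatrix}I_N&0\\0&N^{-1/2}I_N\end{bmatrix}.
\]
Every PD matrix is a compression of $D_N$ for large $N$. Consistency allows us to lift a given pair $(C,D)$ to a pair $(Y_N,D_N)$. The other compressions of this lift then give information at all other PD matrices. In the limit, the lift becomes a model.

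\begin{lemma}\label{lem:embed}
Let $U,B:\Bbbk^n\to\Bbbk^m$, where $U$ is an isometry and $B$ is injective. Let $S:\Bbbk^n\to\HH\oplus\HH$ be the map $v\mapsto(Uv,Bv)$. For all large $N$ there are maps $S_N:\Bbbk^n\to\Bbbk^N\oplus\Bbbk^N$ such that $S_N\to S$, the map $V_N\coloneqq L_NS_N$ is an isometry, and $V_N^*D_NV_N=|B|^2$.
\end{lemma}
\begin{proof}
Put $\varepsilon\coloneqq1/N$ and $F\coloneqq|B|^2$. For large $N$, let the components of $S_N$ be
\[
U_N\coloneqq(1-\varepsilon^2)^{-1/2}U(I-\varepsilon F)^{1/2},\qquad
B_N\coloneqq(1-\varepsilon^2)^{-1/2}B(I-\varepsilon F^{-1})^{1/2}.
\]
Then $|U_N|^2=(I-\varepsilon F)/(1-\varepsilon^2)$ and $|B_N|^2=(F-\varepsilon I)/(1-\varepsilon^2)$. Hence $|V_N|^2=|U_N|^2+\varepsilon|B_N|^2=I$ and $V_N^*D_NV_N=\varepsilon|U_N|^2+|B_N|^2=F$.
\end{proof}

\begin{proposition}[existence of models]\label{prop:key}
Let $\delta$ be consistent and admissible. Suppose that $C,D\in\Herm_r^{++}$ and $\delta^+(C,D)<a<\infty$. Then there is a model $T=(W,G)$ with the following properties.
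\begin{enumerate}[(a)]
\item $T$ covers $(C,D)$, and $\lVert T\rVert^2\le3M(a)$.
\item $\delta^+(C',D')<a$ for every pair $(C',D')$, of any size, that $T$ covers.
\item If there is a constant $M'$ such that $\delta_n(X,Y)<a$ implies $X\preceq M'Y$ for all $n$, then $W=0$.
\item If $\delta$ is symmetric and $0<z<\lVert G\rVert^2$, then $\delta^+(N,Nz)<a$ for infinitely many positive integers $N$.
\end{enumerate}
\end{proposition}
\begin{proof}
By upper semicontinuity there is a PD matrix $C_0\prec C$ with $\delta^+(C_0,D)<a$. Let $S,S_N,V_N$ be given by Lemma~\ref{lem:embed} for $(U,B)=(I_r,D^{1/2})$. By \eqref{eq:iso}, for each large $N$ there is $Y_N\in\Herm_{2N}^{++}$ such that
\begin{equation}\label{eq:lift}
\delta_{2N}(Y_N,D_N)<a,\qquad V_N^*Y_NV_N\preceq C_0.
\end{equation}
Let $Z_N\coloneqq L_NY_NL_N$, extended by zero to $\HH\oplus\HH$. We write $q_N(e,y)$ for its quadratic form.

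We claim that $\lVert Z_N\rVert\le3M$, where $M\coloneqq M(a)$. Let $e,y\in\Bbbk^N$ satisfy $|y|\le|e|$, and put $x\coloneqq L_N(e,y)$. Then
\[
x^*D_Nx=N^{-1}|e|^2+|y|^2\le|e|^2+N^{-1}|y|^2=|x|^2.
\]
Tameness gives $q_N(e,y)=x^*Y_Nx\le M|x|^2$. In particular, $q_N(e,0)\le M|e|^2$. Given any $y\in\Bbbk^N$, the parallelogram law gives
\[
q_N(0,y)\le\tfrac12\bigl(q_N(y,y)+q_N(-y,y)\bigr)\le2M|y|^2.
\]
Since $q_N^{1/2}$ is a seminorm, for all $e,y$ we obtain
\[
q_N(e,y)\le\bigl(\sqrt M|e|+\sqrt{2M}|y|\bigr)^2\le3M(|e|^2+|y|^2).
\]
This proves the claim.

By a diagonal argument on matrix entries, a subsequence of $(Z_N)$ converges in the weak operator topology to an operator $Z$ with $0\preceq Z\preceq3MI$. From now on $N$ runs through this subsequence. Composing $Z^{1/2}$ with a unitary map $\HH\oplus\HH\to\HH$ gives a model $T=(W,G)$ with $T^*T=Z$. As $S_N\to S$ in norm and the $Z_N$ are bounded,
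\[
|TS|^2=\lim_NS_N^*Z_NS_N=\lim_NV_N^*Y_NV_N\preceq C_0\prec C.
\]
This proves (a).

For (b), let $(U',B')$ be a witness for $(C',D')$ as in Lemma~\ref{lem:open}. Let $V_N'$ be the isometries that Lemma~\ref{lem:embed} associates with it. As above,
\[
\lim_N(V_N')^*Y_NV_N'=|WU'+GB'|^2\prec C',
\]
so $(V'_N)^*Y_NV'_N\preceq C'$ for large $N$. Lemma~\ref{lem:basic} and \eqref{eq:lift} now give
\[
\delta^+(C',D')\le\delta^+(C',|B'|^2)=\delta^+\bigl(C',(V_N')^*D_NV_N'\bigr)\le\delta_{2N}(Y_N,D_N)<a.
\]

Under the hypothesis of (c), we have $Y_N\preceq M'D_N$. Hence $q_N(e,0)\le M'|e|^2/N$, and $|We|^2=\lim_Nq_N(e,0)=0$.

For (d), choose a finitely supported unit vector $y$ with $|Gy|^2>z$, and put $v\coloneqq(0,y)$. For large $N$ we have $v^*D_Nv=N$ and $v^*Y_Nv=Nq_N(0,y)>Nz$. By \eqref{eq:iso} and symmetry,
\[
\delta^+(N,Nz)\le\delta^+(N,v^*Y_Nv)\le\delta_{2N}(D_N,Y_N)<a.\qedhere
\]
\end{proof}

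\begin{theorem}[representation of consistent divergences]\label{thm:main}
Let $\Phi$ be a $[0,\infty]$-valued function defined on all pairs of PD matrices of equal size. The following are equivalent.
\begin{enumerate}[(i)]
\item There is an admissible divergence $\delta$ such that, for all $r\le s$ and all $(C,D)\in\Herm_r^{++}\times\Herm_s^{++}$,
\[
\delta_r(C,\Omega_-(D))=\delta_s(\Omega_+(C),D)=\Phi(C,D_{11}).
\]
\item There is a cost $c$ such that $\Phi=\Phi_c$.
\end{enumerate}
\end{theorem}
\begin{proof}
Proposition~\ref{prop:suff} shows that (ii) implies (i). Assume (i) and define
\[
c(T)\coloneqq\inf\left\lbrace a>0:\lVert T\rVert^2\le3M(a),\text{ and }\Phi<a\text{ on every pair covered by }T\right\rbrace.
\]
This is a cost because $M(a)$ is nondecreasing. If $T$ covers $(C,D)$, then $\Phi(C,D)\le c(T)$, so $\Phi\le\Phi_c$. If $\Phi(C,D)<a<\infty$, then Proposition~\ref{prop:key}(a),(b) gives a model $T$ that covers $(C,D)$ and has $c(T)\le a$. Hence $\Phi_c\le\Phi$.
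\end{proof}

\begin{remark}\label{rem:diag}
Let $\delta$ be consistent, admissible and zero on the diagonal. Add $\lVert X-Y\rVert$ to $\delta_n(X,Y)$ on the closed set $\{X\succeq Y\}$. The result is admissible and has the same point-set distances. Indeed, if $C\succeq D_{11}$, then both distances are still zero. Otherwise no pair occurring in \eqref{eq:two} lies in that set. So $\delta^+$ does not determine $\delta$.

Suppose that $\Phi_c(C,D)=0$ exactly when $C\succeq D$. Then $\delta^c_n(X,X)=\Phi_c(X,X)=0$ and $\delta^c_n\ge\Phi_c$. The modification just described turns $\delta^c$ into a divergence that satisfies (i) and vanishes exactly on the diagonal.
\end{remark}

\section{Scale invariant divergences}\label{sec:scale}
A congruence invariant divergence has the form $\delta_n(X,Y)=h_n(\lambda(X^{-1}Y))$ with symmetric functions $h_n:(0,\infty)^n\to[0,\infty]$. We first decide when it is consistent. The argument is that of \cite{LSY} and \cite[Lemmas~6.1 and~6.2]{LY}, and we include it for completeness.

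\begin{proposition}\label{prop:congr}
Let $\delta$ be congruence invariant, and let $\lambda\coloneqq\lambda(C^{-1}D_{11})$. Then
\[
\delta_r(C,\Omega_-(D))=\inf_{t\ge\lambda}h_r(t),\qquad
\delta_s(\Omega_+(C),D)=\inf_{t\ge\lambda,\ u\in(0,\infty)^{s-r}}h_s(t,u),
\]
where $t\ge\lambda$ is meant entrywise. Thus $\delta$ is consistent if and only if the right sides agree for all $r\le s$ and $\lambda\in(0,\infty)^r$.
\end{proposition}
\begin{proof}
Let $X\in\Omega_-(D)$ and $Y\in\Omega_+(C)$. For $i\le r$, the Courant--Fischer theorem gives $\lambda_i(C^{-1}X)\ge\lambda_i$ and $\lambda_i(Y^{-1}D)\ge\lambda_i(Y_{11}^{-1}D_{11})\ge\lambda_i$. So the left sides are at least the right sides.

There is an invertible block lower triangular matrix $R$ with $R_{11}CR_{11}^*=I_r$ and $RDR^*=\diag(\lambda)\oplus I_{s-r}$. Since $(RYR^*)_{11}=R_{11}Y_{11}R_{11}^*$, we may assume that $C$ and $D$ have this form. Then $X=\diag(t)$ and $Y=\diag(\lambda_i/t_i)\oplus\diag(u)^{-1}$ give the values $h_r(t)$ and $h_s(t,u)$.
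\end{proof}

In particular, \eqref{eq:sep} is consistent for every function $g\ge0$ with $\inf g=0$, and so are its positive powers. This contains \cite[Theorem~6.5]{LY}. The next theorem shows that the dependence on eigenvalues is forced under a much weaker invariance.

\begin{theorem}[spectral form of the extension]\label{thm:scale}
Let $\delta$ be consistent and admissible. Assume one of the following:
\begin{enumerate}[(a)]
\item $\delta_n(tX,tY)=\delta_n(X,Y)$ for all $n$ and all $t>0$;
\item for each $a<\infty$ there is $M'$, independent of $n$, such that $\delta_n(X,Y)<a$ implies $X\preceq M'Y$.
\end{enumerate}
Then there are symmetric, entrywise nondecreasing functions $\varphi_r$ such that
\[
\delta^+(C,D)=\varphi_r\bigl(\lambda(C^{-1}D_{11})\bigr),\qquad C\in\Herm_r^{++},\ D\in\Herm_s^{++},\ r\le s.
\]
\end{theorem}
\begin{proof}
Condition (a) implies (b): given a unit vector $v$, rescale $(X,Y)$ so that $v^*Yv=1$ and use tameness. So we assume (b), and we may take $r=s$.

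Let $\delta^+(C,D)<a<\infty$. By Proposition~\ref{prop:key}, the pair $(C,D)$ is covered by a model $(0,G)$ such that $\delta^+<a$ on every pair it covers. If $(U,B)$ is a witness and $R$ is invertible, then $(U,BR)$ is a witness for $(R^*CR,R^*DR)$. Hence $\delta^+(R^*CR,R^*DR)\le\delta^+(C,D)$. The same inequality for $R^{-1}$ gives equality. By simultaneous diagonalization, the conclusion holds with $\varphi_r(t)\coloneqq\delta^+(I_r,\diag(t))$.
\end{proof}

\section{Homogeneous distances}\label{sec:proc}
The last section concerned models with $W=0$. We now meet those with $G=I$. We identify a finite matrix with the operator on $\HH$ obtained by adding zero rows and columns. A \emph{unitarily invariant norm} is a norm $\nu$ on the space of all finite matrices that is unchanged by unitary multiplication on either side. A square contraction is a convex combination of unitary matrices, so $\nu(\Lambda K\Lambda')\le\nu(K)$ for contractions $\Lambda,\Lambda'$. We define
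\begin{align*}
\delta_n^\nu(X,Y)&\coloneqq\inf\{\nu(A-B):m\ge n,\ A,B\in\Bbbk^{m\times n},\ |A|^2=X,\ |B|^2=Y\},\\
\Psi_\nu(C,D)&\coloneqq\min\{\nu(D^{1/2}-\Gamma C^{1/2}):\Gamma\in\Bbbk^{n\times n},\ \lVert\Gamma\rVert\le1\},
\end{align*}
where $X,Y,C,D\in\Herm_n^{++}$. We call $\delta^\nu$ the \emph{Procrustes distance} of $\nu$. For the Frobenius norm it is the Bures--Wasserstein distance \cite{DKZ,BJL}. Computing $\Psi_\nu$ is a convex problem.

\begin{lemma}\label{lem:contr}
Let $C,D\in\Herm_n^{++}$, and let $A,B:\Bbbk^n\to\HH$ satisfy $|A|^2\preceq C$ and $|B|^2\succeq D$. Then there are contractions $\Gamma\in\Bbbk^{n\times n}$ and $\Lambda:\HH\to\Bbbk^n$ such that $D^{1/2}-\Gamma C^{1/2}=\Lambda(B-A)$.
\end{lemma}
\begin{proof}
Take $\Lambda\coloneqq D^{1/2}(B^*B)^{-1}B^*$ and $\Gamma\coloneqq\Lambda AC^{-1/2}$. We have $\Lambda\Lambda^*=D^{1/2}(B^*B)^{-1}D^{1/2}\preceq I$, and $AC^{-1/2}$ is a contraction.
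\end{proof}

\begin{proposition}[consistency of Procrustes distances]\label{prop:proc}
For every unitarily invariant norm $\nu$, the functions $\delta_n^\nu$ are continuous, unitarily invariant metrics with $\delta^\nu_n(tX,tY)=t^{1/2}\delta^\nu_n(X,Y)$. The divergence $\delta^\nu$ is consistent, and its extension at $(C,D)$ is $\Psi_\nu(C,D_{11})$.
\end{proposition}
\begin{proof}
Symmetry, invariance and homogeneity are clear. Two factors of the same matrix differ by a left unitary factor after zero rows are added, which gives the triangle inequality. The norm $\nu$ dominates a positive multiple of $\lVert\cdot\rVert$, and $\lVert X-Y\rVert\le(\lVert X\rVert^{1/2}+\lVert Y\rVert^{1/2})\lVert A-B\rVert$. So $\delta_n^\nu$ is a metric. It is continuous because $\delta_n^\nu(X,Y)\le\nu(X^{1/2}-Y^{1/2})$.

Both numbers in \eqref{eq:two} are at least $\Psi_\nu(C,D_{11})$ by Lemma~\ref{lem:contr}; for the second, apply it to the first $r$ columns of the factors. Conversely, let $\Gamma$ be an invertible contraction and put $E\coloneqq(I-\Gamma^*\Gamma)^{1/2}C^{1/2}$. Define
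\[
A\coloneqq\begin{bmatrix}\Gamma C^{1/2}\\E\end{bmatrix},\quad
B\coloneqq\begin{bmatrix}D_{11}^{1/2}\\E\end{bmatrix},\quad
A'\coloneqq\begin{bmatrix}\Gamma C^{1/2}&F_1\\0&F_2\end{bmatrix},\quad
B'\coloneqq\begin{bmatrix}D_{11}^{1/2}&F_1\\0&F_2\end{bmatrix},
\]
where $D=|B'|^2$ is a block Cholesky factorization. Then $|A|^2=C$, $|B|^2\in\Omega_-(D)$ and $|A'|^2\in\Omega_+(C)$. Hence both numbers in \eqref{eq:two} are at most $\nu(D_{11}^{1/2}-\Gamma C^{1/2})$. Invertible contractions are dense among contractions, and the proof is complete.
\end{proof}

\begin{theorem}[characterization of Procrustes extensions]\label{thm:proc}
Let $\delta$ be a consistent, unitarily invariant divergence such that each $\delta_n$ is a continuous metric. Suppose that $\delta_n(tX,tY)=t^k\delta_n(X,Y)$ for all $n$ and $t>0$, where $k\ge1/2$. Then $k=1/2$, and there is a unitarily invariant norm $\nu$ such that
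\[
\delta^+(C,D)=\Psi_\nu(C,D_{11}),\qquad C\in\Herm_r^{++},\ D\in\Herm_s^{++},\ r\le s.
\]
\end{theorem}
\begin{proof}
\emph{Step 1: basic properties.} We have $\delta_1(x,1)\to\infty$ as $x\to\infty$. Otherwise homogeneity gives $\eta_j\to0$ with $\delta_1(1,\eta_j)\to0$, and then
\[
\delta_1(1,2)\le\delta_1(1,\eta_j)+\eta_j^k\delta_1(1,2)+2^k\delta_1(\eta_j,1)\to0,
\]
which is absurd. By Lemma~\ref{lem:tame}, $\delta$ is admissible. By continuity, we also get
\begin{equation}\label{eq:pos}
\delta^+(x,y)=\inf_{y'\ge y}\delta_1(x,y')>0\qquad(0<x<y).
\end{equation}
Let $X_1,X_2,X_3\in\Herm_n^{++}$. For $0\prec Y\preceq X_1$ and $X\succeq X_3$, we have $\delta^+(X_1,X_3)\le\delta_n(Y,X)\le\delta_n(Y,X_2)+\delta_n(X_2,X)$. Taking infima gives
\begin{equation}\label{eq:tri}
\delta^+(X_1,X_3)\le\delta^+(X_1,X_2)+\delta^+(X_2,X_3).
\end{equation}
For a model $T$, let $\ell(T)$ be the supremum of $\delta^+$ over all pairs covered by $T$. Replacing a witness $(U,B)$ by $(U,tB)$ shows that
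\begin{equation}\label{eq:hom}
\ell(tW,G)=t^{2k}\ell(W,G)\qquad(t>0).
\end{equation}

Fix $C,D\in\Herm_r^{++}$ and a finite $a>\delta^+(C,D)$. Let $T=(W,G)$ be given by Proposition~\ref{prop:key}, so that $\ell(T)\le a$.

\emph{Step 2: $G$ is an isometry.} Suppose that $|Gy|^2<x<1$ for a unit vector $y$. Then $(tW,G)$ covers $(x,1)$ for all small $t>0$. By \eqref{eq:hom} we get $\delta^+(x,1)=0$, contrary to \eqref{eq:pos}. Suppose next that $1<z<\lVert G\rVert^2$. Proposition~\ref{prop:key}(d) gives $N^k\delta^+(1,z)<a$ for infinitely many $N$, again contrary to \eqref{eq:pos}.

\emph{Step 3: reduction to $G=I$.} Put $K\coloneqq G^*W$. For an isometry $U$, any $B$ and $t>0$, the decomposition $tWU+GB=G(tKU+B)+t(I-GG^*)WU$ is orthogonal. Hence
\begin{equation}\label{eq:split}
|tKU+B|^2\preceq|tWU+GB|^2\preceq|tKU+B|^2+t^2\lVert W\rVert^2I.
\end{equation}
In particular, $(K,I)$ covers $(C,D)$.

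Let $(C',D')$ be any pair covered by $(K,I)$, with witness $(U,B)$. Choose an isometry $V$, with the same domain, whose range is orthogonal to those of $B$ and $KU$. Put $\rho\coloneqq1+\lVert W\rVert^2$. For integers $m\ge1$ and $0\le j\le m$, define
\[
B_j\coloneqq B+\frac jmKU+\frac{\sqrt{j\rho}}{m}V,\qquad
X_j\coloneqq|B_j|^2=\Bigl|B+\frac jmKU\Bigr|^2+\frac{j\rho}{m^2}I.
\]
By \eqref{eq:split}, the model $(W/m,G)$ covers $(X_{j+1},X_j)$ with witness $(U,B_j)$. Also $X_0\succeq D'$, and $X_m\preceq C'$ for large $m$. Thus \eqref{eq:tri} and \eqref{eq:hom} give
\[
\delta^+(C',D')\le\delta^+(X_m,X_0)\le m^{1-2k}a
\]
for all large $m$. If $k>1/2$, it follows that $\delta^+(C,D)=0$. The choice $(C,D)=(1,2)$ then contradicts \eqref{eq:pos}. Therefore $k=1/2$ and $\ell(K,I)\le a$.

\emph{Step 4: construction of the norm.} For any bounded operator $K$ on $\HH$, put $\nu(K)\coloneqq\ell(K,I)\in[0,\infty]$. We have $\nu(0)=0$, and $\nu$ is positively homogeneous by \eqref{eq:hom}. For unitary operators $Q_1,Q_2$ on $\HH$, replacing a witness $(U,B)$ by $(Q_2^*U,Q_1B)$ gives $\nu(Q_1KQ_2)=\nu(K)$. If $Ku\ne0$ for a unit vector $u$, then $(u,-Ku)$ is a witness for $(x,|Ku|^2)$ for every $x>0$. So $\nu(K)>0$ by \eqref{eq:pos}.

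To prove subadditivity, let $(K_1+K_2,I)$ cover $(C',D')$ with witness $(U,B)$. Choose an isometry $V$ whose range is orthogonal to those of $B$, $K_1U$ and $K_2U$. Put $X\coloneqq|B+K_1U|^2+\eta^2I$ with $\eta>0$. Then $(K_1,I)$ covers $(X,D')$. For small $\eta$, the model $(K_2,I)$ covers $(C',X)$ with witness $(U,B+K_1U+\eta V)$. By \eqref{eq:tri}, we get $\nu(K_1+K_2)\le\nu(K_1)+\nu(K_2)$.

A finite rank contraction on $\HH$ has the form $\Lambda_0\oplus0$, with $\Lambda_0$ acting on a finite dimensional subspace. It is therefore a convex combination of unitary operators $Q\oplus(\pm I)$. Hence
\begin{equation}\label{eq:ideal}
\nu(\Lambda K\Lambda')\le\nu(K)\quad\text{for finite rank contractions }\Lambda,\Lambda'.
\end{equation}
Step 3 for $(C,D)=(1,2)$ gives an operator $K$ with $\nu(K)<\infty$. It is nonzero, because $(0,I)$ does not cover $(1,2)$. By \eqref{eq:ideal}, $\nu$ is finite on some operator of rank one, and hence on all operators of finite rank. So $\nu$ restricts to a unitarily invariant norm on finite matrices.

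\emph{Step 5: the formula.} If $\lVert\Gamma\rVert<1$, then $(\Gamma C^{1/2}-D^{1/2},I)$ covers $(C,D)$ with witness $(I_r,D^{1/2})$. Hence $\delta^+(C,D)\le\Psi_\nu(C,D)$. Conversely, for each finite $a>\delta^+(C,D)$, Step 3 gives a model $(K,I)$ with $\nu(K)\le a$ that covers $(C,D)$, say with witness $(U,B)$. Lemma~\ref{lem:contr} with $A=B+KU$ and \eqref{eq:ideal} give $\Psi_\nu(C,D)\le\nu(\Lambda KU)\le a$. This proves the formula for $r=s$, and Lemma~\ref{lem:basic}(a) gives the general case.
\end{proof}

\section{Extension of scalar divergences}\label{sec:scalar}
A scalar divergence usually has many matrix versions. In this section we decide from the scalar data alone whether one of them can be consistent and admissible.

\subsection{The scalar criterion}
\begin{theorem}[restriction to scalars]\label{thm:scalar}
A function $\varphi:(0,\infty)^2\to[0,\infty]$ is the restriction to scalars of the extension of a consistent admissible divergence if and only if
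\begin{equation}\label{eq:scalar}
\varphi(x,y)=\inf\left\lbrace\gamma(g,w,z):x>(g\sqrt y-w)_+^2+z\right\rbrace
\end{equation}
for some $\gamma:[0,\infty)^3\to[0,\infty]$ such that $\{\gamma<a\}$ is bounded for every $a<\infty$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:main}, we must describe the restrictions of the functions $\Phi_c$. Let $T=(W,G)$ be a model, and let $u,v\in\HH$ be unit vectors with $\operatorname{Re}\langle Wu,Gv\rangle\le0$. As a polynomial in $b\in\mathbb R$,
\[
|Wu+bGv|^2=(gb-w)^2+z,
\]
where $g,w,z\ge0$ and we take $w=0$ if $g=0$. Call $(g,w,z)$ a triple of $T$. It satisfies $g\le\lVert T\rVert$ and $w^2+z\le\lVert T\rVert^2$. If the real part above is positive, replacing $v$ by $-v$ decreases $|Wu+bGv|$ for $b>0$. Therefore $T$ covers $(x,y)$ if and only if one of its triples satisfies
\[
x>\inf_{b\ge\sqrt y}(gb-w)^2+z=(g\sqrt y-w)_+^2+z.
\]
So $\Phi_c$ restricts to \eqref{eq:scalar}, where $\gamma(g,w,z)$ is the infimum of $c$ over the models having this triple.

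Conversely, identify $\HH\oplus\HH$ unitarily with $\HH$. To a triple $(g,w,z)$ associate the model $(e,v)\mapsto(gv-we,\sqrt z\,e)$, where $w$ is replaced by $0$ if $g=0$. Its squared norm is at most $g^2+w^2+z$, and it covers $(x,y)$ exactly when $x>(g\sqrt y-w)_+^2+z$. Let $c(T)$ be the infimum of $\gamma$ over the triples associated with $T$. Then $c$ is a cost and $\Phi_c$ restricts to $\varphi$.
\end{proof}

\begin{lemma}\label{lem:root}
Let $\varphi$ be of the form \eqref{eq:scalar}. Suppose that $\varphi(x,y)=yf(x/y)$ for $x<y$, where $0\le f(t)<f(0+)<\infty$ for $0<t<1$. Then
\[
\liminf_{t\to0+}\frac{f(0+)-f(t)}{\sqrt t}>0.
\]
\end{lemma}
\begin{proof}
Put $a\coloneqq f(0+)$, and choose $g_0>0$ such that $g\le g_0$ on $\{\gamma<a\}$. For $0<\eta<1$ we have $\varphi(\eta^2,1)<a$. So some triple with $\gamma<a$ satisfies $(g-w)_+^2+z<\eta^2$. For $b\ge1$, the triangle inequality in $\mathbb R^2$ gives
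\[
(gb-w)_+^2+z\le\bigl(\eta+g_0(b-1)\bigr)^2.
\]
Given $t\in(0,1)$, take $b\coloneqq1+\sqrt t/g_0$. The right side is then $(\eta+\sqrt t)^2$, which is less than $tb^2$ for small $\eta$. Hence $b^2f(t)=\varphi(tb^2,b^2)<a$. Thus $f(t)<a(1+\sqrt t/g_0)^{-2}$, and the claim follows.
\end{proof}

\begin{remark}\label{rem:wild}
Tameness cannot be omitted from Theorem~\ref{thm:main}. The divergence $\delta_n(X,Y)=\lambda_1(Y-X)_+$ is continuous and unitarily invariant. Both numbers in \eqref{eq:two} are at least $\lambda_1(D_{11}-C)_+$. Taking $X=D_{11}$, and $Y=C\oplus tI_{s-r}$ with $t\to\infty$, shows that both are equal to it. So $\delta$ is consistent. Its extension restricts to $(y-x)_+$, which is not of the form \eqref{eq:scalar} by Lemma~\ref{lem:root}.
\end{remark}

\subsection{The $\alpha$-divergences}
Let $f$ be strictly convex on $(0,\infty)$ with $f(1)=f'(1)=0$, and put $d(x,y)\coloneqq yf(x/y)$. The function $d$ is nonnegative, convex in each variable and zero on the diagonal. So it increases as either variable moves away from the other. Hence, if $\delta_1=d$, both numbers in \eqref{eq:two} for $r=s=1$ are equal to
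\begin{equation}\label{eq:phi}
\varphi(x,y)\coloneqq yf(\min\{1,x/y\}).
\end{equation}
Moreover $d(x,y)\ge f(x)$ for $y\le1\le x$, and $f(x)\to\infty$ as $x\to\infty$. Thus $d$ satisfies the tameness condition for $n=1$.

The \emph{$\alpha$-divergence} $d_\alpha$, for $\alpha\in\mathbb R$, is obtained from $f''(t)=t^{\alpha-2}$. Explicitly,
\[
d_\alpha(x,y)=\frac{\alpha x+(1-\alpha)y-x^\alpha y^{1-\alpha}}{\alpha(1-\alpha)}\quad(\alpha\ne0,1),\qquad
d_1(x,y)=d_0(y,x)=x\log\frac xy-x+y.
\]
It is homogeneous of degree one, unlike the scale invariant $\alpha$ log-det divergence treated in \cite{LY}.

\begin{theorem}[extension of $\alpha$-divergences]\label{thm:alpha}
There is a consistent admissible divergence with $\delta_1=d_\alpha$ if and only if $\alpha\le1/2$.
\end{theorem}
\begin{proof}
If $\alpha>1/2$, then $f(0+)=1/\alpha$ and $f(0+)-f(t)=O(t^\alpha+t\log(1/t))=o(\sqrt t)$. By Theorem~\ref{thm:scalar} and Lemma~\ref{lem:root}, no such divergence exists.

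Let $\alpha\le1/2$. It suffices to show that \eqref{eq:phi} has the form \eqref{eq:scalar}. Indeed, Theorem~\ref{thm:scalar} then gives a consistent admissible divergence, and replacing its member $\delta_1$ by $d_\alpha$ affects neither admissibility nor the numbers in \eqref{eq:two}.

Put $b_0\coloneqq f(0+)^{-1/2}$, which is $0$ when $\alpha\le0$. For $b>b_0$, define $t=t(b)\in(0,1)$ by $b^2f(t)=1$, and put $\psi(b)\coloneqq b^2t$. For $0\le b\le b_0$, put $\psi(b)\coloneqq0$. Then $t$ increases with $b$, the function $\psi$ is continuous and nondecreasing, and for $a>0$,
\begin{equation}\label{eq:level}
\varphi(x,y)<a\iff x>a\,\psi\bigl(\sqrt{y/a}\bigr).
\end{equation}

We claim that $\chi(b)\coloneqq\psi(b)-b^2$ is concave on $[0,\infty)$. For $t<L\le1$ define
\[
R\coloneqq\int_t^Lf''(u)\,du,\qquad S\coloneqq\int_t^L(u-t)f''(u)\,du,\qquad K\coloneqq\int_t^L(L-u)f''(u)\,du.
\]
Thus $K=(L-t)R-S$. At $L=1$ we have $R=-f'(t)$ and $S=f(t)$, and differentiation gives
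\[
\psi'(b)=2b\Bigl(t+\frac SR\Bigr),\qquad\chi'(b)=-\frac{2K}{R\sqrt S},\qquad
\frac d{dt}\log\frac K{R\sqrt S}=\frac R{2S}-\frac{f''(t)S}{KR}.
\]
So concavity on $(b_0,\infty)$ follows from the inequality
\begin{equation}\label{eq:KRS}
KR^2\ge2f''(t)S^2.
\end{equation}
To prove it, fix $t$ and differentiate with respect to $L$. The function $h(u)\coloneqq f''(u)^{-2/3}=u^{2(2-\alpha)/3}$ is convex because $\alpha\le1/2$. With $\sigma\coloneqq f''(t)^{1/3}$, we get
\[
R\,h'(L)\ge\int_t^Lh(u)^{-3/2}h'(u)\,du=2\sigma-2h(L)^{-1/2}.
\]
Hence $\partial_L\bigl(R^2h(L)-2\sigma K\bigr)=R\bigl(2h(L)^{-1/2}+Rh'(L)-2\sigma\bigr)\ge0$. Integrating from $L=t$ gives $R^2h(L)\ge2\sigma K$, that is, $R^3\ge f''(L)(2\sigma K)^{3/2}$. It follows that
\[
\partial_L\Bigl(\sqrt{2K}-2\sigma^{3/2}\frac SR\Bigr)=\frac{R^3-f''(L)(2\sigma K)^{3/2}}{R^2\sqrt{2K}}\ge0.
\]
Both $K$ and $S/R$ tend to $0$ as $L\to t$, so $\sqrt{2K}\ge2\sigma^{3/2}S/R$. This is \eqref{eq:KRS}.

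If $b_0>0$, then $\chi(b)=-b^2$ on $[0,b_0]$. In this case $f(0+)<\infty$ and $f'(0+)=-\infty$, so $\psi'(b_0+)=0$ and $\chi$ is differentiable at $b_0$. The claim is proved.

Write the tangent line to $\chi$ at a point $b_1>0$ as $b\mapsto w^2+z-2wb$, and let $\mathcal Q$ be the set of all pairs $(w,z)$ obtained in this way. From $f(t)=\frac12(1-t)^2+O((1-t)^3)$ we get $\chi(b)=-\sqrt2\,b+O(1)$ on $[0,\infty)$. Since $\chi$ is concave and $\chi\le\chi(0)=0$, we have $0\le2w\le\sqrt2$. Also $w^2+z=\chi(b_1)+2wb_1\le\chi(b_1)+\sqrt2\,b_1$ is bounded above. Concavity gives
\[
\psi(b)\le(b-w)^2+z\qquad(b\ge0),
\]
with equality at $b_1$. In particular $z\ge\psi(w)\ge0$, and $z\ge\psi(b)$ for $b\le w$. Thus $\mathcal Q$ is a bounded subset of $[0,\infty)^2$, and
\[
\psi(b)=\min_{(w,z)\in\mathcal Q}\bigl((b-w)_+^2+z\bigr)\qquad(b>0).
\]
Define $\gamma(1,w,z)\coloneqq\inf\{a>0:(w/\sqrt a,z/a)\in\mathcal Q\}$, and $\gamma(g,w,z)\coloneqq\infty$ for $g\ne1$. The sublevel sets of $\gamma$ are bounded, and \eqref{eq:level} gives \eqref{eq:scalar}.
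\end{proof}

The introduction of \cite{LY} lists several measurements from quantum information theory that its consistency theorem does not cover. We conclude by settling three of them.

\begin{corollary}
No admissible divergence whose member $\delta_1$ is the relative entropy $d_1$, or the scalar Jensen--Shannon divergence, is consistent. In particular, none of the following is consistent:
\begin{enumerate}[(a)]
\item the Umegaki relative entropy $\mathsf D(X,Y)=\tr(X\log X-X\log Y-X+Y)$;
\item the Belavkin--Staszewski relative entropy $\tr\bigl(X\log(X^{1/2}Y^{-1}X^{1/2})-X+Y\bigr)$;
\item the quantum Jensen--Shannon divergence $\frac12\mathsf D\bigl(X,\frac{X+Y}2\bigr)+\frac12\mathsf D\bigl(Y,\frac{X+Y}2\bigr)$.
\end{enumerate}
\end{corollary}
\begin{proof}
The assertion for $d_1$ is contained in Theorem~\ref{thm:alpha}. The Jensen--Shannon divergence corresponds to $f(t)=\frac12\bigl(t\log t-(1+t)\log\frac{1+t}2\bigr)$. Here $f(0+)-f(t)=O(t\log(1/t))$, so Theorem~\ref{thm:scalar} and Lemma~\ref{lem:root} apply.

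The divergences in (a)--(c) are continuous and unitarily invariant. They also satisfy $\delta_n(X,Y)\ge\delta_1(v^*Xv,v^*Yv)$ for unit vectors $v$. For (a) and (c), this holds because $\mathsf D$ does not increase under completely positive trace preserving maps \cite{Lin}; apply this to the measurement $\{vv^*,I-vv^*\}$ and drop the nonnegative second term. For (b), it holds because (b) dominates (a) \cite{HP}. Hence all three are tame, and so admissible.
\end{proof}

\end{document}
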